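# When Is Altruism Needed in Collaborative Kernel-based Bandits? A Sharp Threshold at One Half

Claude

*Autonomous unpublished manuscript*

**Abstract.** In collaborative kernel-based bandits with personalized rewards, a client must explore points that are poor for itself, because the rewards of other clients depend on its local function there. Existing algorithms assume that clients do this on request. We determine when that assumption can be dropped. Our clients are Bayesian and self-interested. Their functions are independent, their queries are hidden, their messages cannot be verified, and there are no payments.

If every client puts weight less than $1/2$ on its own function, then for every prior in a broad log-concave class we give a protocol with an exact Nash equilibrium of low regret. For the Squared Exponential kernel the regret is $\tilde O(\sqrt T)$, which is optimal up to logarithms even for obedient clients. For Matérn kernels of smoothness $\nu>2$ it is polynomially sublinear, with exponent $1/2+O(d/\nu)$. If one client puts weight more than $1/2$ on its own function, there is a prior in the same class under which every equilibrium of every protocol has regret $\Omega(T/\log T)$.

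## 1 Introduction

### 1.1 Kernel-based Bandits with Self-interested Clients

Salgia, Vakili and Zhao (2022) introduced a kernel-based bandit problem with $K$ clients. Client $i$ observes its own function $h_i$, but is rewarded according to a mixture of $h_i$ and the average of all the local functions. Their CEPE algorithm has worst-case regret $\tilde O(T^{2/3})$ for the Squared Exponential (SE) kernel and $\tilde O(T^{(2\nu+d)/(3\nu+d)})$ for Matérn kernels.

Their main conceptual point is that sharing observations is not enough. Only client $i$ can sample $h_i$, and the others need to know $h_i$ near their own optima. Each client must therefore explore altruistically.

This leaves open why a client would comply. It could skip the costly queries, send plausible invented data, and still receive the broadcast. The usual defence is to compare one client's data with another's. That defence is unavailable here, since no two clients observe the same function. When the functions are independent, nothing held by anyone else says whether a client has explored.

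We ask whether collaborative exploration can nevertheless be made self-enforcing, and at what cost in regret.

### 1.2 Main Contributions

Let $\eta_i$ be the total weight of $h_i$ in the reward of client $i$. In a *$\Gamma$-equilibrium*, no client can gain more than $\Gamma$ in expected total reward by deviating. Thus $\Gamma$ measures the altruism asked of a client, and $\Gamma=0$ is an exact Nash equilibrium. The table gives the best Bayesian regret that a protocol can attain.

| | Every $\eta_i<1/2$, any regular prior | Some $\eta_i>1/2$, worst regular prior |
|---|---|---|
| SE, exact equilibrium | $\tilde\Theta(\sqrt T)$ | $\tilde\Theta(T)$ |
| SE, $\Gamma$-equilibrium, $\Gamma\ge1$ | $\tilde\Theta(\sqrt T)$ | $\tilde\Theta(\sqrt T+T/\Gamma)$ |
| Matérn, $\nu>2$, exact equilibrium | $\tilde O\big(T^{1-2(\nu-1)^2/(2\nu+d)^2}\big)$ | $\tilde\Theta(T)$ |

For the SE kernel, self-interest thus costs only logarithmic factors below the threshold. Above it, self-interest can destroy almost all learning, although obedient clients would still achieve $\tilde O(\sqrt T)$.

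The positive results come from a new protocol, Collaborative Exploration through Decoys (CED), which never tries to detect cheating. The server withholds one small piece of information from each client and lets the client ask a single question about it. To ask the right question, the client must know its own function accurately over the whole domain. This is exactly what the other clients need from it.

### 1.3 Related Work

Personalized mixed rewards were studied for finitely many arms by Shi, Shen and Yang (2021), Réda, Vakili and Kaufmann (2022), and Shidani and Vakili (2023). Like Salgia et al. (2022), these works assume obedient clients.

Free-riding on exploration goes back to Bolton and Harris (1999). Kremer, Mansour and Perry (2014) and Mansour, Slivkins and Syrgkanis (2015) induce exploration by controlling information, for agents who act only once. Wei et al. (2023) pay clients to share data.

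Two works are closest to ours. Barnea, Schlisselberg and Mansour (2026) sustain collaboration among long-lived agents without payments. Their agents face one common bandit, and actions and rewards are verifiable. Chen, Zhu and Kandasamy (2023) allow fabricated data in mean estimation. Their agents sample one common distribution, and the mechanism degrades the information given to an agent whose data disagree with the rest. We share with both the idea of using information as the only incentive, but we have neither verification nor a common distribution. To our knowledge, the threshold and the equilibrium guarantees in this setting are new.

Several ingredients are borrowed:

- Letting an agent choose from a menu of experiments is standard in the sale of information (Bergemann, Bonatti and Smolin, 2018). Our menu implements the quadratic score of Brier (1950).
- We use the fact, familiar from Thompson sampling (Russo and Van Roy, 2014), that a posterior sample is distributed according to the prior.
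- Our $\sqrt T$ lower bound follows the two-point arguments of Shamir (2013) and Scarlett (2018).

## 2 Problem Formulation and Preliminaries

### 2.1 Problem Formulation

There are $K\ge2$ clients, a server, and a known horizon $T$. The domain is $\mathcal X=[0,1]^d$. The kernel is SE, or Matérn with $\nu>2$, normalized so that $k(x,x)=1$. Let $H$ be its RKHS and $\mathbb B$ the unit ball of $H$. In round $t$, client $i$ chooses $x_{i,t}\in\mathcal X$ and observes $y_{i,t}$, which is $h_i(x_{i,t})$ plus independent standard Gaussian noise.

**Assumption 2.1 (Regular prior).** The functions $h_1,\dots,h_K$ are independent, with a commonly known law $\Pi$. This is the law of $\sum_m\xi_m\psi_m$ conditioned on lying in $\mathbb B$. Here $(\psi_m)$ is an orthonormal basis of $H$, the $\xi_m$ are independent with symmetric log-concave densities $\pi_m$, and $\sum_m\mathbb E\xi_m^2<\infty$.

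Examples are series with uniform coefficients, and any centered Gaussian measure with full support in $H$, conditioned on $\mathbb B$.

#### 2.1.1 Personalized Reward Function

For known $\alpha_i\in(0,1)$, the reward function of client $i$ is
$$
f_i=\alpha_ih_i+\frac{1-\alpha_i}{K}\sum_{j}h_j=\eta_ih_i+\omega_i\sum_{j\ne i}h_j,
$$
where $\omega_i=(1-\alpha_i)/K$ and $\eta_i=\alpha_i+\omega_i$. As in Salgia et al. (2022), values of $f_i$ are not observed. The condition $\eta_i<1/2$ means $\alpha_i<\frac{K-2}{2K-2}$, and so requires $K\ge3$.

#### 2.1.2 Communication Protocol

A *protocol* is a public, possibly randomized, rule by which the server exchanges private messages with the clients between rounds. The server sees only these messages. Clients cannot contact one another. A client's *strategy* chooses its queries and messages from its own history and private randomness, with no obligation to be truthful.

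#### 2.1.3 The Learning Objective

Client $i$ maximizes $\mathbb E\sum_tf_i(x_{i,t})$. A strategy profile is a *$\Gamma$-equilibrium* if no client can raise this quantity by more than $\Gamma$ by changing its own strategy. The designer minimizes the Bayesian regret
$$
R(T)=\mathbb E\sum_{i=1}^K\sum_{t=1}^T\big(\max f_i-f_i(x_{i,t})\big).
$$

Throughout, $T$ is sufficiently large. Positive constants $c,C$ may change from line to line. They depend on the kernel, $d$, $K$, the weights and the prior, but not on $T$, $\Gamma$ or the strategies. Tildes hide powers of $\log T$.

### 2.2 Preliminaries on the Kernel and the Prior

Write $V(u)=\max u$ and $\operatorname{osc}(u)=\max u-\min u$, and let $\operatorname{Lip}(u)$ be the Lipschitz constant. The norm $\|u\|_{C^2}$ is the largest value of $|u|$, $|\nabla u|$ and $\|\nabla^2u\|_{\rm op}$ on $\mathcal X$.

Let $H_N$ be the span of $\psi_1,\dots,\psi_N$, and let $P_N$ be the projection onto it. Let $S$ be the set of $h\in\mathbb B$ whose coefficients $\xi_m(h)$ lie in the supports of the $\pi_m$. It is convex and symmetric, and $\Pi(S)=1$.

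For $0<D\le4$ and a small constant $c_w\le1$, define
$$
w(D)=\begin{cases}c_w/\log^2(30/D)&\text{(SE)},\\ c_w(D/4)^{1/\nu}&\text{(Matérn)},\end{cases}
\qquad \lambda(D)=\frac D{w(D)}.
$$
Both functions are increasing, $w\le1$, and $\lambda(D)^2/D\le CD^{c}$. The next lemma is proved in Appendix A.

**Lemma 2.2.**

1. $H$ embeds densely and compactly in $C^2(\mathcal X)$, and $\sup_{h\in\mathbb B}\|h-P_Nh\|_{C^2}\to0$.
2. If $u\in2\mathbb B$ and $\operatorname{osc}(u)\le D$, then $\operatorname{Lip}(u)\le\lambda(D)$.
3. For $e\in[1/T,1]$, a fixed design of $n(e)\le Cw(e)^{-d}e^{-2}\log T$ queries yields $\hat h\in\mathbb B$ such that, for every $h\in\mathbb B$, we have $\operatorname{osc}(\hat h-h)\le e$ with probability at least $1-1/(2T)$.

Log-concavity of measures is preserved by products, by linear images, and by multiplication with log-concave densities. Hence $\Pi$ is log-concave, and so is every posterior obtained from adaptive queries. We use the following standard facts.

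**Lemma 2.3 (Borell, 1974).** Let $u$ have a log-concave law on $H$, and put $F(s)=\mathbb P(\operatorname{osc}(u)\le s)$. Then $F$ is log-concave. If $F(s)\ge2/3$, then $1-F(ts)\le2^{-t/2}$ for all $t\ge1$.

## 3 The CED Protocol

### 3.1 Algorithm Description

Let $\kappa=4$ for SE and $\kappa=\frac{(2\nu+d)^2}{\nu(\nu-1)}$ for Matérn. For a large constant $J$, set
$$
\varepsilon=T^{-1/\kappa}\log^JT,\qquad \varepsilon_0=\varepsilon/\log^2T,\qquad \tau=\lceil Tw(\varepsilon_0)^d\varepsilon_0^2\rceil .
$$

Let $\mathbf 0$ and $\mathbf 1$ be the corners $(0,\dots,0)$ and $(1,\dots,1)$. By Lemma 2.2(1), we may relabel the basis so that $\psi_1(\mathbf 0)\ne\psi_1(\mathbf 1)$. Define
$$
G_\delta=\Big\{u\in\mathbb B:\ u+\delta\psi_1\in\mathbb B,\ \ \tfrac12\le\frac{\pi_1(\xi_1(u)+\delta)}{\pi_1(\xi_1(u))}\le2\Big\}.
$$
For $h\sim\Pi$, the laws of $h$ and $h-\delta\psi_1$ agree within a factor of $2$ on $G_\delta$.

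Let $[\,\cdot\,]$ round $2\mathbb B$ to a finite net $\mathcal N$, with error at most $\varepsilon$ in the seminorm $\operatorname{osc}+\operatorname{Lip}$. Let $\mathcal D=\{2^m\varepsilon\le1:m\ge0\}$. The set of *labels* is $\mathcal L=\mathcal D\times\mathcal N\times\{0,1\}$. For each client $i$, fix another client $i^+$.

> **Algorithm 1: Collaborative Exploration through Decoys (CED)**
>
> **Question.** Client $i$ may submit one vector $\theta\in[0,1]^{\mathcal L}$, after a round $\zeta_i\ge0$ of its choice.
>
> **Report.** After round $\tau$, before any answer is sent, each client $j$ reports a function $\tilde h_j\in\mathbb B$. A missing report is read as $0$.
>
> **Decoy.** Independently for each $i$, the server draws a fair bit $\sigma$, and a scale $\delta\in\mathcal D$ with probability proportional to $\delta^{-2}$. It computes
> $$Y=\omega_i\Big(\sum_{j\ne i}\tilde h_j-\sigma\delta\psi_1\Big),\qquad \ell=\big(\delta,\ [Y],\ \mathbb 1\{\tilde h_{i^+}-\sigma\delta\psi_1\in G_\delta\}\big).$$
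>
> **Answer.** After round $\zeta_i+\tau$, the server sends client $i$ the label $\ell$ and a bit $b\sim q_\sigma(\cdot\mid\theta_\ell)$, where
> $$q_0(1\mid s)=(1-s)^2,\qquad q_1(0\mid s)=s^2 .$$

The protocol prescribes no queries. We explain its three components in turn.

#### 3.1.1 The Decoy

The label tells the client that the others' reported contribution is close to one of two functions, $[Y]$ or $[Y]+\delta\omega_i\psi_1$. This ambiguity costs only about $\delta^2$ per round on average. It matters when the reward has two nearly tied peaks.

The question then sets the two error probabilities of the bit that breaks the tie. The best setting depends on the difference of $h_i$ between the peaks. When $\eta_i<1/2$, the others' contribution can cancel $\eta_ih_i$ and create a tie anywhere. The question is submitted before the label is seen, so the client needs to know $h_i$ everywhere.

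#### 3.1.2 The Delay

Postponing the question by one round postpones the answer by one round, which has a constant cost. A client therefore asks early, but not before its posterior is concentrated. The delay $\tau$ ensures that, with very high probability, everyone has reached this point when the reports are collected.

#### 3.1.3 The Reports

In our equilibrium, each report is a sample from the client's posterior. The reports then have law $\Pi$ however the clients explore. In particular, the frequency of ties does not depend on the strategies.

### 3.2 Performance Analysis

**Theorem 3.1.** Suppose that $\eta_i<1/2$ for all $i$. For every regular prior, CED has an exact Nash equilibrium with
$$
R(T)=\begin{cases}\tilde O(\sqrt T)&\text{for the SE kernel},\\[2pt] \tilde O\big(T^{\,1-2(\nu-1)^2/(2\nu+d)^2}\big)&\text{for Matérn kernels with }\nu>2.\end{cases}
$$

*Proof sketch.* Call a strategy accurate if its report is, with high probability, within $\varepsilon$ of the client's function up to an additive constant. Suppose that the other clients are accurate. We show that no single question is nearly optimal for two functions whose distance lies between $\varepsilon_0$ and a small constant. A client with a diffuse posterior therefore gains by exploring further before it asks. It follows that every best response is accurate, and a fixed point argument gives an equilibrium in accurate strategies. The full proof is in Appendix B.

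**Remark 3.2.** A client is free to ignore the server, so participation is voluntary. Its report does not affect its own reward, so the prescribed report is only weakly optimal. What the protocol enforces is the costly part, the exploration. The theorem asserts that a good equilibrium exists. It does not assert uniqueness or computational efficiency, and the questions are long messages.

## 4 Regret Lower Bound

**Theorem 4.1.** Consider either kernel.

1. For all weights and every regular prior, every protocol and strategy profile has $R(T)\ge c\sqrt T$.
2. If $\eta_i>1/2$ for some $i$, there is a regular prior, independent of $T$, under which every $\Gamma$-equilibrium of every protocol has
$$R(T)\ge\frac{cT}{\Gamma+\log T}.$$

The idea behind the second part is simple. A client with $\eta_i>1/2$ may find, after $O(\log T)$ rounds, that one point is optimal for it whatever the others' functions are. The server then has nothing to offer it, but the others still depend on its function.

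For the SE kernel, both bounds are attained.

**Theorem 4.2.** For the SE kernel, all weights, every regular prior and every $\Gamma\ge1$, some protocol has a $\Gamma$-equilibrium with $R(T)=\tilde O(\sqrt T+T/\Gamma)$.

Both theorems are proved in Appendix C.

**Remark 4.3.** Our regret is averaged over the prior that defines the clients' incentives. The $\sqrt T$ rate therefore does not conflict with the worst-case $T^{2/3}$ lower bound of Salgia et al. (2022).

## 5 Conclusion

Whether personalized collaborative learning needs altruism depends on whether any client's own function outweighs all the others combined. If none does, control of information alone sustains exploration, with optimal regret up to logarithms for the SE kernel. If one does, nearly linear regret can be unavoidable.

We have not determined the optimal Matérn exponent below the threshold or the dependence on $K$. The cases $\nu\le2$ and $\max_i\eta_i=1/2$ also remain open.

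## Appendix A: Properties of the Kernel and the Prior

### A.1 Proof of Lemma 2.2

**(1)** For Matérn kernels, $H$ is the restriction to $\mathcal X$ of the Sobolev space of order $\nu+d/2$. It contains all polynomials and embeds in $C^{\nu'}$ for $2<\nu'<\nu$.

For SE with lengthscale $l$, the space $H$ contains $p(x)\exp(-|x|^2/2l^2)$ for every polynomial $p$. The reproducing property bounds each partial derivative of order $m$ of $u$ by $C^m\sqrt{m!}\,\|u\|_H$.

In both cases the embedding in $C^2$ is dense and compact. The last claim follows because a compact operator maps weakly null sequences to null sequences.

**(2)** Fix $x\in\mathcal X$ and a coordinate direction.

For SE, consider the Taylor polynomial of degree $m=\lceil C\log(30/D)\rceil$ at $x$ in this direction. It approximates $u$ within $D$ on the unit segment through $x$. Markov's inequality for polynomials gives $|\partial u(x)|\le Cm^2D$.

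For Matérn, put $s=(D/4)^{1/\nu}$, extend $u$ to $\mathbb R^d$, and split it at frequency $1/s$. By Cauchy–Schwarz, the high-frequency part is $O(s^\nu)$ and has gradient $O(s^{\nu-1})$. The derivatives of order $m=\lfloor\nu\rfloor+1$ of the low-frequency part are $O(s^{\nu-m})$. So on a segment of length $s$ in $\mathcal X$ through $x$, a polynomial of degree $m-1$ approximates $u$ within $Cs^\nu$ and matches $\partial u(x)$ within $Cs^{\nu-1}$. Markov's inequality gives $|\partial u(x)|\le CD/s$.

**(3)** Take a grid with covering radius $w(e)/4$, and query each node $\lceil Ce^{-2}\log T\rceil$ times. With probability at least $1-1/(2T)$, every sample mean is within $e/8$ of $h$. Let $\hat h\in\mathbb B$ minimize the largest deviation from the sample means. Then $|\hat h-h|\le e/4$ on the grid. If $D=\operatorname{osc}(\hat h-h)$ exceeded $e$, part (2) would give $D\le e/2+\lambda(D)w(e)/2<D$, which is impossible. ∎

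### A.2 Interpolants

For each $c_0>0$ there are $N_0,C_0$ with the following property. Whenever $a,o\in\mathcal X$ and $|a-o|\ge c_0$, there are $v_0,\dots,v_d\in H_{N_0}$ with $H$-norm and $C^2$-norm at most $C_0$, all vanishing at $o$, such that
$$
v_0(a)=1,\quad\nabla v_0(a)=0,\qquad v_l(a)=0,\quad \nabla v_l(a)=\mathbf e_l\quad(1\le l\le d).\tag{1}
$$
Indeed, the map $v\mapsto(v(o),v(a),\nabla v(a))$ has a uniformly bounded right inverse on quadratic polynomials. This persists when the monomials are replaced by close $C^2$ approximations from $H_{N_0}$.

### A.3 Stability of Maximizers

Let $\mathcal M_\Lambda(f)$ be the set of points that maximize $f+u$ for some $u$ with $\operatorname{Lip}(u)\le\Lambda$.

**Lemma A.1.** Fix $\omega>0$ and let $h\sim\Pi$. Uniformly over continuous $f_0$ and $\Lambda>0$,
$$\mathbb E\operatorname{diam}\mathcal M_\Lambda(f_0+\omega h)\le C\Lambda.$$

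*Proof.* By approximating the coordinate functions, we find $N$ and $c_1$ such that $\max_{m\le N}|\psi_m(x)-\psi_m(x')|\ge c_1|x-x'|$ for all $x,x'$.

Let $f=f_0+\omega h$ have maximizer $x^*$, and let $x\in\mathcal M_\Lambda(f)$. Then $f(x)\ge f(x^*)-\Lambda|x-x^*|$. With $s=2\Lambda/(c_1\omega)$, we claim that
$$
\Lambda|x-x^*|\le\sum_{m\le N}\big[V(f+s\omega\psi_m)+V(f-s\omega\psi_m)-2V(f)\big].
$$
Each summand is nonnegative. For the index $m$ that separates $x$ from $x^*$, evaluating one maximum at $x$ and the other at $x^*$ gives the claim.

The $m$-th summand is a second difference of a convex, $\omega$-Lipschitz function of $\xi_m$. Its Lebesgue integral over $\xi_m$ is therefore at most $2\omega s^2$. Each $\pi_m$ is bounded, and $\Pi$ is at most a constant times the product law. So the right side has expectation at most $C\Lambda^2$. ∎

### A.4 Richness of the Prior

**Lemma A.2.** Fix $\vartheta\in[0,1)$, $r>0$, $N_0$, and a bounded set $\mathcal Q$ of polynomials of degree at most $3$. There are $\rho,c>0$ such that, for all $h\in S$ and $\varphi\in\mathcal Q$, some random function $h^\circ$ satisfies the following.

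- Surely, $\|h^\circ+\vartheta h-\rho\varphi\|_{C^2}\le\rho r$.
- For each $v\in H_{N_0}$ with $\|v\|_H\le\rho$, the law of $h^\circ+v$ is at most $\Pi/c$, and $h^\circ+v\in G_\delta$ for all $\delta\le c$.

*Proof.* Choose $N_1\ge N_0$ and $C_1$ so that each $\varphi\in\mathcal Q$ has an approximation $\hat\varphi\in H_{N_1}$ with $\|\hat\varphi\|_H\le C_1$ and $\|\hat\varphi-\varphi\|_{C^2}\le r/4$. Put $s=(1-\vartheta)/4$. Choose $\rho$ so that the ball of radius $\rho(C_1+1)$ in $H_{N_1}$ lies in $sS$. Then choose $N\ge N_1$ so that $\|u-P_Nu\|_{C^2}\le\rho r/4$ for all $u\in\mathbb B$. Set
$$h^\circ=-\vartheta P_Nh+\rho\hat\varphi+\chi+\chi'.$$
Here $\chi$ is uniform on a small ball of $H_N$ that lies in $sS$ and has $C^2$-radius at most $\rho r/4$. Independently, $\chi'$ is $\sum_{m>N}\xi_m\psi_m$ conditioned on having norm at most $s$. This event has positive probability, by independence and Markov's inequality for the far tail.

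The first claim follows by adding four errors of size at most $\rho r/4$.

For the second, $P_N(h^\circ+v)$ has a bounded density and lies in $(1-2s)S$, where $\prod_{m\le N}\pi_m$ is bounded below. Also $\|h^\circ+v\|_H\le1-s$. These two facts give the domination by $\Pi/c$. Membership in $G_\delta$ follows because $\pi_1$ is continuous and positive in the interior of its support. ∎

The next lemma is the only place where the upper bound uses $\eta_i<1/2$.

**Lemma A.3 (Ties occur everywhere).** Suppose $\eta_i<1/2$, and fix $c_0\in(0,1)$. There is $c>0$ with the following property. Take any $h\in S$, $o\in\{\mathbf 0,\mathbf 1\}$, $a\in\mathcal X$ with $|a-o|\ge c_0$, $s\in(0,c]$, and any interval $I\subset[-c,c]$. Let $f=\eta_ih+\omega_i\sum_{j\ne i}h_j$ with independent $h_j\sim\Pi$.

Then, with probability at least $cs^d|I|$, we have $h_{i^+}\in G_\delta$ for all $\delta\le c$, and some $a_f\in\mathcal X$ satisfies
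$$
|a_f-a|\le s,\qquad f(a_f)-f(o)\in I,\qquad f(x)\le\max_{p\in\{a_f,o\}}\big(f(p)-c|x-p|^2\big)\ \ \text{for all }x.\tag{2}
$$

*Proof.* Let $\varphi(x)=-|x-a|^2\|x-o\|_1$, which is a cubic polynomial on $\mathcal X$. Take the interpolants (1). Choose a constant $r_1$ such that $\nabla^2\varphi\preceq-c_0\,\mathrm{Id}$ and $v_0\ge1/2$ on $A=\{x\in\mathcal X:|x-a|\le r_1\}$. Outside $A$, we have $\varphi(x)\le-r_1^2|x-o|$.

Put $r_2=\min(c_0,r_1^2)/2$, and suppose that $\|f/\rho'-\varphi\|_{C^2}\le r_2$ for a constant $\rho'>0$. Then $f$ is $(\rho'c_0/2)$-strongly concave on $A$, and $f(x)\le f(o)-\rho'r_1^2|x-o|/2$ outside $A$. Let $a_f$ maximize $f$ on $A$. The last condition in (2) holds, and
$$|a_f-a|\le C|\nabla f(a)|/\rho'.$$

Now put $r_3=\omega_ir_2/(2(d+1)C_0)$ and $r=r_3/8$. Apply Lemma A.2 with $\vartheta=\eta_i/(1-\eta_i)<1$, and let $\rho'=(1-\eta_i)\rho$. Take independent copies $h_j^\circ$ for $j\neq i$. The resulting reward $f^\circ$ satisfies $\|f^\circ/\rho'-\varphi\|_{C^2}\le r$.

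Draw $z$ uniformly from $[-r_3,r_3]^{d+1}$, and add $(\rho'/\omega_i)\sum_lz_lv_l$ to $h^\circ_{i^+}$. The joint law of the resulting $K-1$ functions is at most $C\,\Pi^{\otimes(K-1)}$, and the $G_\delta$ condition holds. The reward becomes $f=f^\circ+\rho'\sum_lz_lv_l$, which satisfies $\|f/\rho'-\varphi\|_{C^2}\le r_2$. It remains to bound the probability over $z$ of the first two conditions in (2).

By (1), $\nabla f(a)/\rho'$ equals $(z_1,\dots,z_d)$ plus a vector of norm at most $r$. So with probability at least $cs^d$, this gradient is small enough to force $|a_f-a|\le s$.

Fix such $z_1,\dots,z_d$. The quantity $(f(a_f)-f(o))/\rho'$ increases in $z_0$, with slope between $1/2$ and $C_0$. At $z_0=0$, its absolute value is at most $2r+Cs^2\le3r$. Its range therefore contains $[-r,r]$, and it lies in $I/\rho'$ with probability at least $c|I|$. ∎

## Appendix B: Proof of Theorem 3.1

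### B.1 Notation and Two Lemmas

Put $\bar R=\tau/\log^2T$, and define $e$ by $T\lambda(e)\lambda(\varepsilon)=\bar R$. The following relations hold up to powers of $\log T$ that do not depend on $J$.

- For SE, $\tau\approx T\varepsilon^2$, $e\approx\varepsilon$, and $n(e)\approx e^{-2}$.
- For Matérn, $\tau\approx T\varepsilon^{2+d/\nu}$, $e\approx\varepsilon^{(\nu+d+1)/(\nu-1)}$, and $n(e)\approx e^{-2-d/\nu}$.

In both cases $\tau/n(e)\approx T\varepsilon^\kappa=\log^{J\kappa}T$. Hence, for $J$ large enough,
$$
n(e)\le\bar R,\qquad \tau e\le\bar R,\qquad 1/T\le e\le\varepsilon/2,\qquad\tau\le T\varepsilon^2\le T/4.\tag{3}
$$

What a client receives depends only on its own question and on the others' reports. Those reports are made before any answer is sent. A client's own report therefore has no effect on its reward. We fix every report to be a sample from the client's posterior after round $\tau$. The reports are then independent with law $\Pi$.

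Call a strategy of client $j$ *accurate* if $\mathbb P(\operatorname{osc}(h_j-\tilde h_j)>\varepsilon)\le1/T$.

Fix a client $i$, drop its index, and suppose that all other clients are accurate. Put
$$Z=\omega\sum_{j\ne i}h_j,\qquad \tilde Z=\omega\sum_{j\ne i}\tilde h_j.$$
Let $Z'=Z$ if $\operatorname{osc}(h_j-\tilde h_j)\le\varepsilon$ for all $j\neq i$, and let $Z'=\tilde Z$ otherwise. Then $\mathbb EZ=0$ and $\mathbb E\|Z-Z'\|_\infty\le2K/T$. The function $Z'-\tilde Z$ always has oscillation at most $\varepsilon$ and Lipschitz constant at most $\lambda(\varepsilon)$.

Let $p_\sigma(\ell)$ be the joint probability of $(\ell,\sigma)$. When it is positive, let $M_\sigma(\ell)=\mathbb E[Z'\mid\ell,\sigma]$. For any value of $Y$ consistent with $\ell$,
$$
M_\sigma(\ell)=Y+\sigma\delta\omega\psi_1+u_\sigma,\qquad\operatorname{osc}(u_\sigma)\le3\varepsilon,\quad\operatorname{Lip}(u_\sigma)\le3\lambda(\varepsilon).\tag{4}
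$$

A *plan* consists of a question $\theta$ and a point $x(\ell,b)$ for each answer. Its *value* for $h\in\mathbb B$ is $\mathbb E[(\eta h+Z')(x(\ell,b))]$. The best value with question $\theta$ is
$$
U(h,\theta)=\sum_{\ell}\sum_{b}V\Big(\sum_\sigma p_\sigma(\ell)\,q_\sigma(b\mid\theta_\ell)\,\big(\eta h+M_\sigma(\ell)\big)\Big).\tag{5}
$$
Put $U(h)=\max_\theta U(h,\theta)$ and $L(h,\theta)=U(h)-U(h,\theta)$. Each $\theta_\ell$ is chosen separately, so $L$ is a sum of nonnegative contributions, one for each label.

The following two lemmas are proved at the end of this appendix.

**Lemma B.1.** Let $h\in S$.

1. $\mathbb EV(\eta h+Z)-U(h)\le C\lambda(\varepsilon)^2\log T$.
2. $U(h)\ge V(\eta h)+c$.
3. If $\hat h\in\mathbb B$ and $\operatorname{osc}(\hat h-h)\le e$, then an optimal plan for $\hat h$ has value at least $U(h)-C\lambda(e)\lambda(\varepsilon)$ for $h$.

**Lemma B.2.** There is a constant $r_0>0$ such that, for all $\theta$ and all $h,h'\in S$ with $\varepsilon_0\le\operatorname{osc}(h-h')\le r_0$,
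$$L(h,\theta)+L(h',\theta)\ge c\,\tau/T.$$

### B.2 Every Best Response Is Accurate

Consider a best response of client $i$. Write $h=h_i$, and let $\zeta$ be its question time, with $\zeta=\infty$ if it never asks. For $t\le\tau$, let $\mathcal F_t$ be generated by the client's private randomness and its first $t$ observations. Define
$$W_t(h)=\tau V(\eta h)+(T-t-\tau)U(h),\qquad\bar\zeta=\min(\zeta,T-\tau).$$

**An upper bound on the remaining reward.** Condition on $h$, the client's private randomness and its observation noise. These are independent of the other clients' functions and reports, and of the server's draws. The time $\zeta$, the question, and the queries before the answer are now fixed. Each later query is a function of $(\ell,b)$.

A round before the answer thus earns at most $V(\eta h)$ in expectation. A round after it earns at most $U(h,\theta)+2K/T$. By Lemma B.1(2), on $\{\zeta\ge t\}$ the expected reward after round $t$, given $\mathcal F_t$, is at most
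$$
\mathbb E\big[W_t(h)-c(\bar\zeta-t)-(T-\tau-\bar\zeta)L(h,\theta)\,\big|\,\mathcal F_t\big]+2K .
$$

**A deviation.** On $\{\zeta\ge t\}$, the client could instead do the following.

1. Run the design of Lemma 2.2(3) for $n(e)$ rounds, obtaining $\hat h$.
2. Submit the question of an optimal plan for $\hat h$.
3. Query a maximizer of $\hat h$ while waiting, and follow the plan once the answer arrives.

By Lemma B.1(3) and (3), this earns at least
$$
\mathbb E[W_t(h)\mid\mathcal F_t]-C\big(n(e)+\tau e+T\lambda(e)\lambda(\varepsilon)+1\big)\ \ge\ \mathbb E[W_t(h)\mid\mathcal F_t]-C\bar R.\tag{6}
$$
A best response cannot be improved on any event in $\mathcal F_t$. Hence, almost surely on $\{\zeta\ge t\}$,
$$
\mathbb E\big[c(\bar\zeta-t)+(T-\tau-\bar\zeta)L(h,\theta)\,\big|\,\mathcal F_t\big]\le C\bar R.\tag{7}
$$

**The client asks early.** By (7) and Markov's inequality, there is an integer $m\le C\bar R$ such that $\mathbb P(\zeta\ge t+m\mid\mathcal F_t)\le1/2$ for all $t\le\tau$. Iterating gives
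$$\mathbb P(\zeta>\tau)\le2^{-c\log^2T}.$$

**The posterior is concentrated when the client asks.** On $\{\zeta=t\}$ with $t\le\tau$, the question is $\mathcal F_t$-measurable. Then (7) gives $\mathbb E[L(h,\theta)\mid\mathcal F_t]\le C\bar R/T$. Let $F$ be the distribution function of $\operatorname{osc}(h'-h'')$ for two independent draws from the posterior. Lemma B.2 yields
$$F(r_0)-F(\varepsilon_0)\le C/\log^2T.\tag{8}$$

By compactness, $\mathbb B$ can be partitioned into a fixed number of sets of diameter at most $r_0$ in $\operatorname{osc}$. Hence $F(r_0)\ge c$. Since $F$ is log-concave and $F(4)=1$, we also have $F(r_0)\ge F(\varepsilon_0)^{1-r_0/8}$.

If $F(\varepsilon_0)\le2/3$, it follows that $F(\varepsilon_0)\le(2/3)^{r_0/8}F(r_0)$. This gives $F(r_0)-F(\varepsilon_0)\ge c$, contradicting (8). So $F(\varepsilon_0)>2/3$, and Lemma 2.3 gives
$$1-F(\varepsilon/2)\le2^{-c\log^2T}.$$

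**Accuracy.** Draw $h'$ afresh from the posterior at time $\min(\zeta,\tau)$. Given the information at that time, both $h$ and the report $\tilde h$ have this posterior as their law. So each of $\operatorname{osc}(h-h')$ and $\operatorname{osc}(\tilde h-h')$ exceeds $\varepsilon/2$ with probability at most $2^{1-c\log^2T}$. By the triangle inequality, the strategy is accurate.

**Regret.** By (6) with $t=0$, the client earns at least $T\,\mathbb EU(h)-C\tau$. By Lemma B.1(1) and (3), its regret is at most $CT\lambda(\varepsilon)^2\log T$. Substituting the value of $\varepsilon$ gives the rates in Theorem 3.1.

### B.3 Existence of the Equilibrium

It remains to find accurate strategies that are best responses to one another. We represent strategies by the laws they induce, as in Schäl (1975).

A client's *record* lists its queries, observations, question and answer. If no answer is due within the horizon, we append one after the last round, using $\theta=0$. Consider a reference experiment in which $(\ell,b)$ is uniform and independent of the past and of $h_i$. Let $\Sigma_i$ be the set of laws of client $i$'s record in this experiment, over all its strategies.

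A law belongs to $\Sigma_i$ exactly when each observation, and the answer, has the prescribed conditional law given the earlier record. These constraints are linear. They are weakly closed, because the posterior, and hence the predictive law of the next observation, is continuous in total variation as a function of the record. Decisions lie in compact sets, and observations have bounded second moments. So $\Sigma_i$ is convex and weakly compact.

Reweighting the reference experiment, the true expected reward of $P_i\in\Sigma_i$ is
$$
2|\mathcal L|\int\sum_\sigma q_\sigma(b\mid\theta_\ell)\sum_{t}\big(p_\sigma(\ell)\,\eta\,\bar h+N_\sigma(\ell)\big)(x_{i,t})\;dP_i .
$$
Here $\bar h$ is the posterior mean given the record, and $N_\sigma(\ell)$ is the expectation of $Z$ restricted to the event $(\ell,\sigma)$. The integrand is bounded and continuous.

The other clients' strategies enter only through
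$$N_\sigma(\ell)=\omega\sum_{j\ne i}\mathbb E[h_j\phi_j(\tilde h_j)],\qquad \phi_j(u)=\mathbb P(\ell,\sigma\mid\tilde h_j=u).$$
The functions $\phi_j$ do not depend on the strategies, since all reports have law $\Pi$. The $j$-th term is the $P_j$-integral of the posterior mean of $h_j$ times the posterior mean of $\phi_j$, both at time $\tau$. This product is a bounded continuous map from records to $C(\mathcal X)$. Thus each reward is jointly continuous in $(P_1,\dots,P_K)$, and affine in the client's own law.

In the same way, $\mathbb P(\operatorname{osc}(h_j-\tilde h_j)>\varepsilon)$ is continuous and affine in $P_j$. The accurate strategies therefore form a compact convex set. This set is nonempty, because running the design of Lemma 2.2(3) at the start is accurate. Indeed, $(h_j,\hat h_j)$ and $(\tilde h_j,\hat h_j)$ then have the same law, and $2e\le\varepsilon$.

By the fixed point theorem of Glicksberg (1952), a game has an equilibrium if its strategy sets are nonempty compact convex subsets of locally convex spaces and its payoffs are continuous and affine in each player's own strategy. We apply this to the game restricted to accurate strategies.

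At the resulting profile, each client has an unrestricted best response, by compactness of $\Sigma_i$. That response is accurate by Section B.2, so it earns no more than the client's current strategy. The profile is therefore a Nash equilibrium of the full game. ∎

### B.4 Proof of Lemma B.1

Let $\Lambda=C(\delta+\lambda(\varepsilon))$ with $C$ large, and put $\mathcal M=\mathcal M_\Lambda(\eta h+\tilde Z)$. Since $\delta$ is independent of $\tilde Z$, Lemma A.1 gives $\mathbb E[\operatorname{diam}\mathcal M\mid\delta]\le C\Lambda$. The law of $\delta$ satisfies $\mathbb E\delta\le2\varepsilon$ and $\mathbb E\delta^2\le C\varepsilon^2\log T$.

Run optimal plans for $h$ and for $\hat h$ on the same reports and the same $(\delta,\sigma)$. Call the chosen points $x$ and $\hat x$. By (5), $x$ maximizes $\eta h+\bar M$ for some convex combination $\bar M$ of $M_0(\ell)$ and $M_1(\ell)$. The corresponding statement holds for $\hat x$ and $\hat h$. Let $x'$ maximize $\eta h+Z'$. By (4) and Lemma 2.2(2), all three points lie in $\mathcal M$.

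**(1)** We have
$$(\eta h+Z')(x')-(\eta h+Z')(x)\le\operatorname{Lip}(Z'-\bar M)\,|x-x'|\le C\Lambda\operatorname{diam}\mathcal M.$$
Take expectations, and replace $Z'$ by $Z$ at a cost of at most $2K/T$.

**(2)** Let $x_h$ maximize $h$. Let $o$ be whichever of $\mathbf 0,\mathbf 1$ is farther from $x_h$, and let $a$ be the midpoint of $o$ and $x_h$. These three points are at mutual distance at least $1/4$. Apply Lemma A.3 with constant $s$ and $I$. With constant probability, $f=\eta h+Z$ satisfies $V(f)\ge f(x_h)+c$. Since $\mathbb EZ=0$, we obtain $\mathbb EV(f)\ge V(\eta h)+c$. Now apply part (1).

**(3)** By optimality of the plan for $\hat h$, the loss in value is at most
$$\eta\,\mathbb E\big[(h-\hat h)(x)-(h-\hat h)(\hat x)\big]\le\lambda(e)\,\mathbb E\operatorname{diam}\mathcal M\le C\lambda(e)\lambda(\varepsilon).\qquad∎$$

### B.5 Proof of Lemma B.2

Put $D=\operatorname{osc}(h'-h)$, $\bar D=\max(D,\varepsilon)$ and $u=\eta(h'-h)$.

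**Step 1: Choosing two points.** Let $\mu_0=\omega|\psi_1(\mathbf 1)-\psi_1(\mathbf 0)|/2$. Call a pair $(a,o)\in\mathcal X\times\{\mathbf 0,\mathbf 1\}$ *admissible* if $\mu=\omega(\psi_1(a)-\psi_1(o))$ satisfies $|\mu|\ge\mu_0$. For such a pair, $|a-o|$ is bounded below by a constant.

Every point is admissible with at least one of the two corners, and the corners are admissible with each other. A maximizer and a minimizer of $u$ are thus joined by at most three admissible pairs. Fix one of them with $|u(a)-u(o)|\ge\eta D/3$.

**Step 2: Critical labels.** Let $Q=40/\mu_0$, and choose $\delta\in\mathcal D$ with $Q\bar D\le\delta<2Q\bar D$. This is possible when $r_0$ is small. Apply Lemma A.3 to the reports, with
$$s=c\,w(D),\qquad I=-\delta\mu/2+[-\bar D,\bar D].$$
By Lemma 2.2(2), we can take the constant in $s$ so small that $|a_f-a|\le s$ implies
$$|u(a_f)-u(a)|\le\eta D/6,\qquad\omega|\psi_1(a_f)-\psi_1(a)|\le\mu_0/8.$$

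Call a label *critical* if $p_0(\ell)>0$ and it arises from this $\delta$, from $\sigma=0$, and from some reports in the event of Lemma A.3. The scale $\delta$ is drawn with probability at least $\frac34(\varepsilon/\delta)^2$. Therefore
$$
\sum_{\ell\text{ critical}}p_0(\ell)\ge c\,(\varepsilon/\bar D)^2\,w(D)^d\,\bar D.\tag{9}
$$
The last entry of a critical label is $1$. By the definition of $G_\delta$, it follows that $p_1(\ell)/p_0(\ell)\in[1/2,2]$.

**Step 3: Reduction to two actions.** Fix a critical label $\ell$, together with $f=\eta h+Y$ and $a_f$ satisfying (2). Write $p_\sigma=p_\sigma(\ell)$.

Consider the terms of (5) with this label, for either $h$ or $h'$. By (4), each function being maximized is, after normalization, $f$ plus a function with Lipschitz constant at most $C\lambda(\bar D)$. By the quadratic decay in (2), restricting the maxima to $\{a_f,o\}$ changes these terms by at most $Cp_0\lambda(\bar D)^2$.

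Let $\Delta_\sigma$ be the value of $\eta h+M_\sigma(\ell)$ at $a_f$ minus its value at $o$. The corresponding quantity for $h'$ is $\Delta'_\sigma=\Delta_\sigma+\gamma$, where $\gamma=u(a_f)-u(o)$ satisfies $\eta D/6\le|\gamma|\le D$.

Assume $\mu>0$. Otherwise, exchange the roles of the two actions. By (2) and (4), each of $-\Delta_0,\Delta_1,-\Delta_0',\Delta_1'$ is within $5\bar D+\delta\mu_0/8\le\delta\mu/4$ of $\delta\mu/2$. All four therefore lie in $[\delta\mu/4,\,3\delta\mu/4]$.

**Step 4: The two-action problem.** Put $A_0=-p_0\Delta_0$, $A_1=p_1\Delta_1$ and $\theta^*=A_0/(A_0+A_1)$. Then $\theta^*\in[1/7,6/7]$. We measure loss against a client who knows $\sigma$. Playing $a_f$ exactly when $b=1$ loses
$$
A_0(1-\theta_\ell)^2+A_1\theta_\ell^2=\frac{A_0A_1}{A_0+A_1}+(A_0+A_1)(\theta_\ell-\theta^*)^2 .
$$
Each of the other three decision rules loses at least
$$\min(A_0,A_1)\ge\frac{A_0A_1}{A_0+A_1}+\frac{A_0+A_1}{49}.$$
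So asking $\theta_\ell$ is worse than asking $\theta^*$ by at least $cp_0\delta(\theta_\ell-\theta^*)^2$. The same holds for $h'$, with its own optimum $\theta^{*\prime}$. The two optima satisfy
$$
|\theta^*-\theta^{*\prime}|=\frac{p_0p_1|\gamma|\,(\Delta_1-\Delta_0)}{(A_0+A_1)(A_0'+A_1')}\ge\frac{cD}{\delta}.
$$

Whatever $\theta_\ell$ is, the label therefore contributes at least
$$p_0\big(cD^2/\bar D-C\lambda(\bar D)^2\big)$$
to $L(h,\theta)+L(h',\theta)$. The second term is at most half the first. For $D\ge\varepsilon$, this holds because $\lambda(D)^2/D\le Cr_0^c$ and $r_0$ is small. For $\varepsilon_0\le D<\varepsilon$, it holds because $\lambda(\varepsilon)^2\log^4T/\varepsilon\to0$.

Summing over critical labels and using (9), we get
$$L(h,\theta)+L(h',\theta)\ge c\,w(D)^d\min(D,\varepsilon)^2\ge c\,w(\varepsilon_0)^d\varepsilon_0^2\ge c\,\tau/T.\qquad∎$$

## Appendix C: Proofs of Theorems 4.1 and 4.2

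### C.1 A Two-point Inequality

For $a\in[1/4,3/4]^d$, let $\varphi_a(x)=-|x-a|^2/2$. Given a constant $\rho>0$, call $f$ *peaked* if $\|f/\rho-\varphi_a\|_{C^2}\le1/8$. A peaked function is strongly concave and has an interior maximizer $x_f$. For all $x\in\mathcal X$,
$$
\frac{|\nabla f(x)|}{2\rho}\le|x-x_f|\le\frac{2|\nabla f(x)|}{\rho},\qquad f(x_f)-f(x)\ge\frac\rho4|x-x_f|^2.\tag{10}
$$

Write $R_i(\mathbf h)$ for the expected regret of client $i$ on the instance $\mathbf h=(h_1,\dots,h_K)$. Let $\mathbf h'$ be obtained from $\mathbf h$ by adding $v$ to $h_1$. Suppose that the reward of client $i$ is peaked in both instances, with maximizers at distance at least $s$. Then
$$
R_i(\mathbf h)+R_i(\mathbf h')\ge cTs^2\exp\Big(-\tfrac12\,\mathbb E_{\mathbf h}\sum_tv(x_{1,t})^2\Big).\tag{11}
$$

To see this, use the Bretagnolle–Huber inequality $\mathbb P(E^c)+\mathbb P'(E)\ge\frac12\exp(-\mathrm{KL}(\mathbb P\|\mathbb P'))$ (Lattimore and Szepesvári, 2020, Theorem 14.2). Take $E$ to be the event that at least half of client $i$'s queries lie within $s/2$ of its maximizer under $\mathbf h$. By the chain rule, only the observations of client 1 contribute to the divergence.

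### C.2 Proof of Theorem 4.1(1)

Put $s=T^{-1/4}$. Fix $a\in[1/4,3/4]^d$, and take the interpolants (1) with $o=\mathbf 1$. Apply Lemma A.2 with $\vartheta=0$, $\varphi=\varphi_a$ and a small constant $r$. Give all clients independent copies of $h^\circ$. Then draw $z$ uniformly from $[-2r,2r]^d$, and add $(\rho/\eta_1)\sum_{l\ge1}z_lv_l$ to the function of client 1.

For $r$ small enough, the law of the resulting instance $\mathbf h_z$ is at most $C\,\Pi^{\otimes K}$, and $f_1$ is peaked. Moreover, $\nabla f_1(a)=\rho(z-z^\circ)$, where $|z^\circ|\le r$ and $z^\circ$ does not depend on $z$.

Pair each $z$ satisfying $|z-z^\circ|\le s$ with $z'=z+7s\mathbf e_1$. By (10), the maximizer under $z$ is within $2s$ of $a$. The maximizer under $z'$ is at distance between $3s$ and $16s$ from $a$.

Since $v_1(a)=0$, the divergence in (11) is at most
$$Cs^2\,\mathbb E\sum_t|x_{1,t}-a|^2\le Cs^2\big(R_1(\mathbf h_z)+Ts^2\big).$$
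Either $R_1(\mathbf h_z)\ge\sqrt T$, or this divergence is bounded. In both cases, $R_1(\mathbf h_z)+R_1(\mathbf h_{z'})\ge c\sqrt T$.

Integrating over $z$ and the copies of $h^\circ$, we find that the instances in which $f_1$ is maximized only within distance $16s$ of $a$ contribute at least $cs^d\sqrt T$ to $R(T)$. Summing over $cs^{-d}$ points $a$ at mutual distance at least $33s$ gives $R(T)\ge c\sqrt T$. ∎

### C.3 Proof of Theorem 4.1(2)

Assume $\eta_1>1/2$, and put $\gamma=(\eta_1-1/2)/7$.

**The prior.** Approximate $1+\sum_lx_l$ in $C^2$ by an element of $H$, and normalize. This gives a unit vector $\psi_1$ with $\psi_1\ge\gamma_0$ and $\partial_l\psi_1\ge\gamma_0$ on $\mathcal X$ for all $l$, where $\gamma_0>0$. Complete it to an orthonormal basis.

Let $\xi_1$ be uniform on $[-1/2,1/2]$, and let $\xi_m$ be uniform on $[-s_m,s_m]$ for $m\ge2$. Choose the $s_m>0$ so small that $\sum_{m\ge2}\xi_m\psi_m$ always has $H$-norm at most $1/2$ and $C^2$-norm at most $\gamma\gamma_0$. This prior is regular. Every $h\in S$ satisfies, on all of $\mathcal X$,
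$$
|h/\psi_1-\xi_1(h)|\le\gamma,\qquad|\partial_lh/\partial_l\psi_1-\xi_1(h)|\le\gamma.\tag{12}
$$

**Client 1 stops exploring.** Write $\xi=\xi_1(h_1)$. If $\xi\ge1/2-5\gamma$, then whatever the other functions are,
$$\partial_lf_1\ge\Big(\eta_1\big(\tfrac12-5\gamma\big)-\tfrac{1-\eta_1}2-\gamma\Big)\partial_l\psi_1\ge\gamma\gamma_0 .$$
In that case $f_1(\mathbf 1)-f_1(x)\ge\gamma\gamma_0|x-\mathbf 1|$ for every $x$.

Let $n_0=\lceil C\log T\rceil$ and $\hat\xi=n_0^{-1}\sum_{t\le n_0}y_{1,t}/\psi_1(x_{1,t})$. By (12) and the tail bound for sub-Gaussian martingales, $|\hat\xi-\xi|\le2\gamma$ with probability at least $1-1/T$, however the queries are chosen.

Consider the following deviation from a $\Gamma$-equilibrium. Client 1 follows its strategy for $n_0$ rounds. If $\hat\xi\ge1/2-3\gamma$, it queries $\mathbf 1$ in all remaining rounds. Otherwise it continues as before.

When $|\hat\xi-\xi|\le2\gamma$, the client switches if $\xi\ge1/2-\gamma$, and it switches only if $\xi\ge1/2-5\gamma$. The remaining event costs at most $2$ in expectation. The gain from this deviation is at most $\Gamma$, so in the equilibrium
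$$
\mathbb E\Big[\mathbb 1\{\xi\ge\tfrac12-\gamma\}\sum_{t\le T}|x_{1,t}-\mathbf 1|\Big]\le C(\Gamma+\log T).\tag{13}
$$

**Client 2 pays for it.** Let $a$ be the center of the cube, and let $v_1\in H_{N_0}$ be the interpolant (1) for $o=\mathbf 1$. Since $\omega_2<1/2$, Lemma A.2 applies with $h=h_1$, $\vartheta=\omega_2/(1-\omega_2)$, $\varphi=\varphi_a$ and a small constant $r$. Put $\rho'=(1-\omega_2)\rho$. Applying the lemma to all clients other than client 1 shows that the following event $\mathcal E$ has probability at least $c$:

- $1/2-\gamma\le\xi\le1/2-\gamma/2$;
- $|\xi_m(h_1)|\le s_m/2$ for $2\le m\le N_0$;
- $\|f_2/\rho'-\varphi_a\|_{C^2}\le r$.

Put $s=(\Gamma+\log T)^{-1/2}$, and map $\mathbf h\in\mathcal E$ to $\mathbf h'$ by adding $sv_1$ to $h_1$. For large $T$, the shifted coefficients stay within their ranges. They are uniformly distributed, so the map preserves prior measure.

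For small $r$, the reward of client 2 is peaked (with constant $\rho'$) in both instances, and $|\nabla v_1|\ge1/2$ at the maximizer of $f_2$. By (10), the maximizer moves by at least $cs$.

Since $v_1(\mathbf 1)=0$, the divergence in (11) is at most $Cs^2\,\mathbb E_{\mathbf h}\sum_t|x_{1,t}-\mathbf 1|$. By (13) and Markov's inequality, it is bounded by a constant on at least half of $\mathcal E$. Integrating (11) over that half gives
$$R(T)\ge cTs^2=\frac{cT}{\Gamma+\log T}.\qquad∎$$

### C.4 Proof of Theorem 4.2

Let $n=\lfloor\min(\Gamma/4,\sqrt T)\rfloor$. If $n<n(1)$, then $\Gamma=O(\log T)$ and the regret bound is trivial. In this case the server stays silent, and each client uses a strategy within $\Gamma$ of optimal.

Otherwise, choose $e\in[1/T,1]$ with $e=\tilde O(n^{-1/2})$ and $n(e)\le n$. Each client runs the design of Lemma 2.2(3) and reports $\hat h_i$. The server broadcasts the reports after round $n$ and sends nothing else.

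One possible continuation is to query a maximizer of the estimated reward in every remaining round. With probability at least $1-K/T$, the estimation error has Lipschitz constant at most $\lambda(e)$. The regret per round is then at most $\lambda(e)\operatorname{diam}\mathcal M_{\lambda(e)}(f_i)$. By Lemma A.1, the total regret of this strategy is
$$O\big(n+T\lambda(e)^2\big)=\tilde O(\sqrt T+T/\Gamma).$$

Let each client use a continuation that is at least as good as this one and within $\Gamma/2$ of optimal. Any deviation can be imitated by a continuation that starts the deviating strategy afresh after round $n$. The imitation earns at most $2n\le\Gamma/2$ less than the deviation. Hence no deviation gains more than $\Gamma$. ∎
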